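# Link Functions Explained: A Rank Characterization of the Complexity of SHAP in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized additive model (GAM) sums one contribution per feature and passes the total through a link function $g$. Its SHAP values are easy to compute when $g$ is the identity and #P-hard when $g$ is a threshold. We determine the complexity for *every* efficiently computable link, with no assumption of monotonicity or continuity. It is governed by one quantity, the approximate rank $\rho$ of the matrix $(g(x+y))_{x,y}$. We show that: (i) a single algorithm computes SHAP values to high precision in time $\rho$ times a polynomial; (ii) for every link, any SHAP algorithm can be used to decide satisfiability on $\log_2\rho-O(1)$ variables, so time $\rho^{1-\varepsilon}$ is impossible under non-uniform SETH; and (iii) under non-uniform ETH, a link admits polynomial-time SHAP exactly when it is close to a short sum of exponentials. The bounds match up to polynomial changes in precision and score range, and they extend to completion counts and multi-class models. They give tight running times for the logistic, probit, softplus, softmax, ReLU, step and argmax links.

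## 1 Introduction

Generalized additive models [1] are a standard choice when predictions must be interpretable. Each feature contributes to a score, and a function $g$ converts the score into a mean, a probability or a label. We call $g$ the *link*; in statistics it is the inverse link.

Bassan, Moshkovitz and Katz [2] studied the complexity of explaining GAMs under two links: the identity, for regression, and the step function, for classification. Over finite feature domains, SHAP takes polynomial time in the first case and is #P-hard in the second. They attribute this gap to the loss of linearity, and they propose quantization as a way around it.

A few other links are understood. The logistic link is #P-hard [3], while the exponential link is easy [4]. Linearity is therefore not the dividing line. The known hardness proofs do not locate that line, because they use the particular shape of the link to simulate a knapsack constraint. This leaves a basic question: which links keep an additive model efficiently explainable, and what do the others cost?

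**Our contributions.** We answer this question for all efficiently computable links. Consider the smallest nontrivial GAM, the two-feature model $g(x+y)$, and view it as a matrix indexed by $x$ and $y$. We prove that its approximate rank is, up to lower-order factors, the time needed to compute SHAP values with any number of features.

The main technical result is the lower bound. It is a reduction from satisfiability that knows nothing about the shape of the link. It stores truth assignments in the link's Fourier frequencies, without ever finding those frequencies.

**Key insights.**

- **Tractability has a single source.** SHAP is tractable exactly when the model is, to high precision, a short linear combination of multiplicative models.
- **Smoothness is not the criterion either.** The logistic link is analytic and intractable. The Weierstrass function is nowhere differentiable and tractable.
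- **Probabilities and labels are hard for different reasons.** For a logistic probability, the cost is linear in the magnitude of the scores and polynomial in their number of fractional bits. For a label, it is linear in the number of representable scores.
- **Every additional class costs a full factor.** For softmax with $d+1$ classes and scores of magnitude $T$, the cost is $T^d$.

Section 6 outlines the proofs, and the appendix gives them in full.

## 2 Preliminaries

**Complexity assumptions.** Algorithms are randomized and succeed with probability at least $2/3$. Our algorithm and our reduction are unconditional. To turn the reduction into lower bounds, we use the exponential time hypotheses [5, 6] in the following form.

- *ETH:* for some $\delta>0$, no algorithm decides 3-SAT on $m$ variables in time $2^{\delta m}$ for infinitely many $m$.
- *SETH:* for every $\delta>0$ there is a $k$ such that no algorithm decides $k$-SAT in time $2^{(1-\delta)m}$ for infinitely many $m$.

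Here an algorithm may receive advice depending on $m$, whose length is charged to its running time. We use this non-uniform form because an arbitrary link may be complicated only at scattered scales.

**Setting.** The features $z_1,\dots,z_n$ are independent. Scores lie in $\mathbb R^d$ for a fixed $d$. Regression and binary classification have $d=1$, and a model with $d+1$ classes has $d$ score differences. We write $\|\cdot\|$ for the maximum norm and $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$. Logarithms are base 2.

**Generalized additive models.** A GAM with link $g:\mathbb R^d\to\mathbb R$ is a function
$$f(z)=g\big(\beta_0+f_1(z_1)+\dots+f_n(z_n)\big).$$
Each component $f_i$ is given as a table of its values and their rational probabilities. A *Boolean linear model* is the special case $z_i\in\{0,1\}$ and $f_i(z_i)=z_iv_i$.

Tables cover arbitrary components over the enumerable discrete domains of [2]. They also cover explainable boosting machines whenever interval probabilities are available, since a univariate tree ensemble with $k$ splits has at most $k+1$ pieces. (This observation conflicts with the hardness results in [2] that are specific to such ensembles. The reduction there treats the test $x\ge2^j$ as reading bit $j$ of $x$. We do not use those results.)

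## 3 Dimensions of the Complexity Analysis

### 3.1 Dimension 1: The numerical encoding

The intercept and all component values have $p$ *fractional bits*, meaning that they lie in $2^{-p}\mathbb Z^d$. The *range* of a model is the least positive integer
$$T\ge\|\beta_0\|+\sum_i\max\|f_i\|.$$
Answers are required to within $2^{-b}$. The *size* $s$ of an instance is its bit length, with $p$ and $b$ written in unary. We also put
$$\sigma=2+p+b+\lceil\log T\rceil .$$

### 3.2 Dimension 2: The link

A link is *efficient* if $g(t)$ can be computed to within $2^{-b}$, for dyadic $t$, in deterministic time polynomial in $b$ and the bit length of $t$. This is our only assumption on $g$. The exponential link fails it only because its values can have exponentially many digits; formula (2) in Appendix B treats that link directly. Constants may depend on $g$ and $d$ throughout.

**Definition 1.** The *rank* $\rho_g(T,p,b)$ is the least rank of a complex matrix $A$ such that
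$$|A(x,y)-g(x+y)|\le2^{-b}\qquad\text{for all }x,y\in2^{-p}\mathbb Z^d\text{ with }\|x\|,\|y\|\le T.$$

The rank is nondecreasing in each of its three arguments.

### 3.3 Dimension 3: The explanation type

For an input $x$ and a set $S\subseteq[n]$, let $v(S)=\mathbb E_z f(x_S;z_{\bar S})$. The SHAP value [7] of feature $i$ is
$$\phi_i(f,x)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big).$$

> **SHAP[$g$]**
> **Input:** A GAM $f$ with link $g$, an input $x$, a feature $i$, and a precision $b$.
> **Output:** $\phi_i(f,x)$ to within $2^{-b}$.

> **CC[$g$] (weighted completion count)**
> **Input:** A GAM $f$ with link $g$, an input $x$, a set $S$, and a precision $b$.
> **Output:** $v(S)$ to within $2^{-b}$.

For a $\{0,1\}$-valued link and uniform features, the completion count of [2, 8] is $v(S)$ or $1-v(S)$. For $\{0,1\}$-valued links, a polynomially large $b$ determines both answers exactly.

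## 4 Main Complexity Results

All three theorems hold for CC[$g$] as well as SHAP[$g$].

**Theorem 1.** *Let $g$ be any efficient link.*

**(a)** *There is a constant $C$ such that, given a positive integer $r\ge\rho_g(32T,p,s^C)$, SHAP[$g$] can be solved in time $r\cdot s^C$.*

**(b)** *Assume SETH. For every $\varepsilon>0$ there is a constant $C$ such that every algorithm for SHAP[$g$] needs, for all $T,p,b$, time*
$$\Omega\big(\rho_g(T,p,b)^{1-\varepsilon}/\sigma^C\big)$$
*on some Boolean linear model with $p$ fractional bits, range at most $T\sigma^C$ and size at most $\sigma^C$.*

Table 1 evaluates the theorem for specific links.

**Table 1.** Time $R\cdot\mathrm{poly}(s)$ suffices in every row. In the last four rows, time $R^{1-\varepsilon}\cdot\mathrm{poly}(s)$ is impossible under SETH.

| Link | $g(t)$ | Cost $R$ |
|---|---|---|
| Identity, polynomial | $t$, or a fixed rational polynomial | $1$ |
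| Weierstrass | $\sum_{j\ge1}2^{-j}\cos(4^jt)$ | $1$ |
| Logistic, probit, softplus | $1/(1+e^{-t})$, $\Phi(t)$, $\ln(1+e^t)$ | $T$ |
| Softmax, $d+1$ classes | $1/(1+\sum_je^{-t_j})$ | $T^d$ |
| Step, ReLU | $\mathbf 1[t\ge0]$, $\max(t,0)$ | $T2^p$ |
| Argmax, $d+1$ classes | $\mathbf 1[t_1,\dots,t_d\ge0]$ | $(T2^p)^d$ |

## 5 A Computational Interpretability Hierarchy for Links

### 5.1 The Tractable Links Are Short Sums of Exponentials

**Theorem 2.** *Assume ETH. For an efficient link $g$, the following are equivalent.*

1. *SHAP[$g$] can be solved in polynomial time.*
2. *$\rho_g(T,p,b)\le\sigma^{O(1)}$.*
3. *For all $T,p,b$, some sum of $\sigma^{O(1)}$ terms $c\,e(\omega\cdot t)$, with $c\in\mathbb C$ and $\omega\in\mathbb R^d$, is within $2^{-b}$ of $g$ on $2^{-p}\mathbb Z^d\cap[-T,T]^d$.*

*Moreover, SHAP[$g$] can be solved in time $\mathrm{poly}(s,T)$ if and only if $\rho_g(T,p,b)\le(\sigma T)^{O(1)}$.*

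An exponential of a sum is a product over features. Theorem 2 thus says that two familiar tools, linearity of SHAP in the model and the formula for product models, already solve every tractable case.

### 5.2 Regression, Probabilities and Labels Form Three Levels

**Theorem 3.** *The bounds in Table 1 hold. The lower bound $T^{d(1-\varepsilon)}$ also holds for every efficient link that is a cumulative distribution function on $\mathbb R^d$. These lower bounds need only ordinary randomized SETH, with no advice and no "infinitely many" clause.*

The separation between regression and classification in [2] therefore has a level in between. Regression is tractable outright. Logistic and softmax probabilities are tractable when the range is polynomially bounded. Labels remain hard even then.

### 5.3 Changing the Attribution Method Does Not Help

Our reduction uses one property of SHAP, the efficiency axiom $\sum_i\phi_i=f(x)-\mathbb Ef$. The lower bounds hence apply to every attribution method that satisfies this identity.

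## 6 Proof Outline of Complexity Results

### 6.1 Explanation Computations in Time Linear in the Rank

We multiply $g$ by a window function of low rank and wrap the product around a cyclic group. The matrix $g(x+y)$ then becomes a group matrix, whose singular values are given by its Fourier coefficients. Low rank thus becomes Fourier sparsity, and a sparse Fourier transform finds the expansion.

**Proposition 1.** *For every efficient link there is a constant $C$ with the following property. Given $T,p,b$ and a positive integer $r\ge\rho_g(32T,p,\sigma^C)$, one can compute in time $r\sigma^C$ a sum of terms $c\,e(\omega\cdot t)$ that is within $2^{-b}$ of $g$ on $2^{-p}\mathbb Z^d\cap[-T,T]^d$.*

### 6.2 Intractable Explanation Computations

The reduction has four steps.

1. By interpolation, a SHAP oracle evaluates sums $\sum_\omega\widehat G(\omega)F(\omega)$. Here $G$ is a periodic version of the link, and $F$ is a product of sparse trigonometric polynomials of our choice.
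2. If the rank is $\rho$, at least $\rho$ coefficients $\widehat G(\omega)$ are non-negligible. A random linear hash of these frequencies hits any given assignment to $\log\rho-O(1)$ variables, with good probability.
3. A clause about the hash of $\omega$ is approximately a sparse trigonometric polynomial in $\omega$. We can therefore choose $F$ to suppress every frequency whose hash violates the formula.
4. The surviving terms might cancel. A few additional features with random weights prevent this.

**Proposition 2.** *For every efficient link, every $k$ and every $\varepsilon>0$, there are a constant $C$ and a randomized oracle algorithm with the following property. Given $T,p,b$ and a $k$-CNF formula on*
$$m\le\log\rho_g(T,p,b)-5$$
*variables, it decides satisfiability in time $2^{\varepsilon m}\sigma^C$. Its queries are SHAP[$g$] instances on Boolean linear models with $p$ fractional bits, range at most $T\sigma^C$ and size at most $\sigma^C$. The same holds with CC[$g$] queries.*

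### 6.3 Ranks of the Standard Links

Upper bounds follow from Taylor expansion, and lower bounds from diagonal dominance.

**Proposition 3.** *For each link in Table 1, $\rho_g(T,p,b)\le R\cdot\sigma^{O(1)}$. In the last four rows, $\rho_g(T,p,b)=\Omega(R)$ once $R$ exceeds a constant and $b\ge C(1+p+\log T)$. Under the same conditions with $R=T^d$, every cumulative distribution function has rank $\Omega(T^d)$.*

## 7 Practical Implications

1. **Which quantity to control.** Quantization, as proposed in [2], is the right remedy for labels, and the linear dependence on the number of score levels cannot be improved. For logistic, probit and softmax probabilities, rounding the coefficients is unnecessary. Bounding their magnitude suffices.
2. **One expansion per link.** The expansion in Proposition 1 depends only on $g,T,p,b$. It can be computed once and reused for every model, input and feature distribution.

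## 8 Related Work

Barceló et al. [8] proposed comparing model classes by the complexity of their explanations. Van den Broeck et al. [3] showed that, under product distributions, SHAP is polynomially equivalent to computing expectations, and they proved hardness for logistic regression. Arenas et al. [9] identified tractable circuit classes. Mohammadi et al. [4] give fast algorithms for product games, including log-link GAMs. Work following [2] treats sufficient explanations of neural additive models, with and without interactions [10, 11]. To our knowledge, no earlier result classifies arbitrary links.

The algorithmic idea has precedents. Li and Deshpande [12] approximate a utility function by a short exponential sum in order to factor its expectation. Lokshtanov and Nederlof [13] solve Subset Sum through the Fourier transform. The relation between finite-rank Hankel matrices and exponential polynomials goes back to Kronecker. Proposition 1 is an approximate and algorithmic form of that relation.

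For the step link, a bound of the form in Table 1 also follows from the SETH lower bound for Subset Sum of Abboud et al. [14]. Two other results are close in spirit to Theorem 1. Curticapean, Lindzey and Nederlof [15] turn the rank of one specific matrix into a tight SETH bound for counting Hamiltonian cycles. Alman et al. [16] relate the cost of multiplying by a kernel matrix to polynomial approximation of the kernel.

Our reduction combines several standard tools: interpolation in counting reductions [17], pairwise independent hashing as in [18], sparsification [6], and a quantitative Schwartz–Zippel argument [19].

## 9 Limitations and Future Work

Like the #P-hardness results they refine, our lower bounds concern exact or high-precision answers. For a bounded link, sampling achieves additive error $\eta$ in time $\mathrm{poly}(s,1/\eta)$. Our polynomial factors are not optimized, and their degrees grow with $d$. The algorithm needs tabulated components and an upper bound on the rank.

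The hard instances use biased Boolean features. We do not know whether the classification survives when all features are fair bits. It also remains open to classify links when $d$ grows, and to classify non-monotone links for sufficient and contrastive explanations.

## 10 Conclusion

The cost of computing SHAP values and completion counts for a GAM is determined by the rank of its two-feature model. This rank accounts for the known easy and hard links, gives their exponents, and identifies every link for which these explanations are tractable.

# Appendix

Appendix A collects notation and tools. Appendices B, C and D prove Propositions 1, 2 and 3. Appendix E derives the theorems.

## A Notation and Tools

In Appendices B and C we rescale scores to integers. That is, we replace $g$ by $t\mapsto g(2^{-p}t)$ on $\mathbb Z^d$ and put $N=T2^p$. Let $B_L=\{t\in\mathbb Z^d:\|t\|\le L\}$. An algorithm cannot write more digits than it takes steps, so efficiency of the link gives
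$$|g|\le2^{(2+p+\log L)^{O(1)}}\quad\text{on }B_L.\tag{1}$$

For a function $G$ on $\mathbb Z_P^d$ we write $G(t)=\sum_\omega\widehat G(\omega)e(\omega\cdot t/P)$. With this normalization, $\|\widehat G\|_2\le\max|G|$.

Every expression we evaluate has Lipschitz constant at most $2^{\mathrm{poly}}$ in the constants it contains. Roots of unity can therefore be replaced by approximations with polynomially many bits, and we do so without comment.

We use two published results.

**Sparse Fourier transform [20].** Let $Q$ be a power of two. Given $K$, $\delta>0$ and query access to $G:\mathbb Z_Q\to\mathbb C$, a randomized algorithm runs in time $K\cdot\mathrm{poly}(\log Q,\log(1/\delta))$. With probability at least $2/3$, it lists the nonzero entries of a vector $a$ such that
$$\|\widehat G-a\|_2\le2\min_{K\text{-sparse }a'}\|\widehat G-a'\|_2+\delta\|\widehat G\|_2 .$$

**Sparsification [6].** For all $k$ and $\varepsilon>0$ there is a constant $c_0$ with the following property. In time $2^{\varepsilon m}\mathrm{poly}(m)$, a $k$-CNF formula on $m$ variables can be written as a disjunction of at most $2^{\varepsilon m}$ $k$-CNF formulas on the same variables, each with at most $c_0m$ clauses.

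We also need trigonometric approximations of intervals. Let $|\theta|_{\mathbb T}$ denote the distance from $\theta$ to $\mathbb Z$.

**Lemma 1.** *Let $a\ge0$ and $\kappa>0$ be rationals with $a+\kappa\le1/2$, and let $0<\delta\le1/2$. There is a trigonometric polynomial $\psi:\mathbb R\to[0,1]$ of period 1 and degree $D=O(\kappa^{-4}\log(1/\delta))$ such that*
$$\psi(\theta)\ge1-\delta\ \text{ if }|\theta|_{\mathbb T}\le a,\qquad\psi(\theta)\le\delta\ \text{ if }|\theta|_{\mathbb T}\ge a+\kappa .$$
*Its coefficients can be computed in time polynomial in $D$ and the input length.*

*Proof.* The function $u(\theta)=\cos^2(\pi\theta)$ has degree one and decreases with $|\theta|_{\mathbb T}$. Moreover,
$$u(a)-u(a+\kappa)=\sin(\pi(2a+\kappa))\sin(\pi\kappa)\ge\sin^2(\pi\kappa)\ge4\kappa^2.$$
Choose a rational $q$ between these two values of $u$, at distance at least $\kappa^2$ from both. Put $\psi(\theta)=\Pr[\mathrm{Bin}(D,u(\theta))\ge qD]$. This is a polynomial of degree at most $D$ in $u(\theta)$. Hoeffding's inequality bounds both errors by $\exp(-2D\kappa^4)$. ∎

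## B Proof of Proposition 1

**Wrapping around a cyclic group.** Let $P$ be the power of two with $8N\le P<16N$, and put $Q=P^d$. Define the homomorphism
$$\pi:\mathbb Z^d\to\mathbb Z_Q,\qquad\pi(t)=\sum_jt_jP^{j-1}.$$
The first nonzero coordinate of a vector in $\ker\pi$ is divisible by $P$. Hence $\pi$ is a bijection on every translate of $E=\{-P/2,\dots,P/2-1\}^d$. In particular, $\Lambda=\ker\pi\cap B_{3P/2}$ has at most $4^d$ elements.

By (1), $|g|\le M=2^{\sigma^{O(1)}}$ on $B_{40N}$, and we may take $M\ge1$. Let $\delta=2^{-b'}$, with $b'$ fixed below. Take $\psi$ from Lemma 1 with $a=1/64$ and $a+\kappa=1/16$, so that $D=O(b')$. Define
$$W(t)=\prod_j\psi\big(t_j/(8P)\big),\qquad G(\pi(t))=g(t)W(t)\quad(t\in E).$$
Then $|G(\pi(t))-g(t)|\le d\delta M$ on $B_N$, and $W\le\delta$ on $B_{5P/2}\setminus E$.

**The wrapped link has low rank.** For $x,y\in E$, exactly one $\lambda\in\Lambda$ satisfies $x+y+\lambda\in E$. For the others, $x+y+\lambda\in B_{5P/2}\setminus E$. Therefore
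$$\Big|G(\pi(x)+\pi(y))-\sum_{\lambda\in\Lambda}g(x+y+\lambda)\,W(x+y+\lambda)\Big|\le4^d\delta M .$$

Fix $\lambda$. Both $x+\lambda$ and $y$ lie in $B_{32N}$. So, provided $r\ge\rho_g(32T,p,b')$, the matrix $g(x+y+\lambda)$ is entrywise within $\delta$ of a matrix of rank at most $r$. The matrix $W(x+y+\lambda)$ has entries in $[0,1]$ and rank at most $(2D+1)^d$.

Rank is submultiplicative under entrywise products. It follows that $(G(u+u'))_{u,u'\in\mathbb Z_Q}$ is entrywise within $\eta=2\cdot4^d\delta M$ of a matrix of rank at most $K=4^d(2D+1)^dr$.

**Low rank gives sparsity.** The singular values of $(G(u+u'))$ are the numbers $Q|\widehat G(\omega)|$. Its Frobenius distance from the matrices of rank at most $K$ is at most $Q\eta$. By the Eckart–Young theorem, $\widehat G$ is within $\eta$ of a $K$-sparse vector in Euclidean norm.

Run the sparse Fourier transform on $G$, evaluated deterministically to accuracy $\delta$. It returns a vector $a$ with $\|\widehat G-a\|_2=O(\delta M)$. By Cauchy–Schwarz, for $t\in B_N$,
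$$\Big|g(t)-\sum_\omega a_\omega\,e(\omega\pi(t)/Q)\Big|=O(\sqrt Q\,\delta M).$$
Some $b'=\sigma^{O(1)}$ makes this at most $2^{-b}$. The running time, and hence the number of terms, is $r\sigma^{O(1)}$. ∎

**From the expansion to explanations.** Each term, applied to the score of a GAM, is a constant multiple of a product model $\prod_ju_j(z_j)$. For such a model,
$$v(S)=\prod_{j\in S}u_j(x_j)\prod_{j\notin S}\mathbb Eu_j .$$
This gives the standard formula (see [3, 4])
$$\phi_i=(u_i(x_i)-\mathbb Eu_i)\sum_{l=0}^{n-1}\frac{l!\,(n-l-1)!}{n!}\,[y^l]\prod_{j\ne i}\big(\mathbb Eu_j+y\,u_j(x_j)\big),\tag{2}$$
where $[y^l]$ extracts a coefficient. Both expressions can be evaluated in polynomial time. Both queries are linear in the model, and changing the model by $\eta$ pointwise changes their answers by at most $2\eta$. This proves Theorem 1(a).

## C Proof of Proposition 2

Subtracting $g(0)$ from $g$ leaves SHAP values unchanged and shifts CC values by a computable constant. It changes the rank by at most one. We may thus assume
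$$g(0)=0,\qquad\rho:=\rho_g(T,p,b)\ge2^{m+4}.$$
For $I\subseteq[n]$ write $c_I=\prod_{i\in I}c_i$ and $v_I=\sum_{i\in I}v_i$.

### C.1 From explanations to Fourier sums

**Lemma 2.** *Let $t_0,v_1,\dots,v_n\in\mathbb Z^d$ satisfy $\|t_0\|+\sum_i\|v_i\|\le L$, and let $c_i\in\mathbb C$ satisfy $|c_i|\le1$. Then*
$$Z(c)=\sum_{I\subseteq[n]}c_I\,g(t_0+v_I)$$
*can be computed to within $2^{-b_1}$ in time $\mathrm{poly}(n,b_1,p,\log L)$, using SHAP or CC queries on Boolean linear models of integer range at most $L$.*

*Proof.* First let the $c_i$ be positive rationals, not necessarily at most 1. Take $f(z)=g(t_0+\sum_iz_iv_i)$ with $\Pr[z_i=1]=c_i/(1+c_i)$. Then
$$Z(c)=\prod_i(1+c_i)\cdot\mathbb Ef .$$
A CC query returns $\mathbb Ef$ directly. With SHAP queries, use $\mathbb Ef=g(t_0)-\sum_i\phi_i(f,0)$.

For complex $c=a+\sqrt{-1}\,a'$, consider the polynomial
$$(\alpha,\alpha',u)\mapsto Z(\alpha a+\alpha'a'+u\mathbf 1).$$
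It has degree at most $n$ in each variable. On the grid $\alpha,\alpha'\in\{0,\dots,n\}$, $u\in\{2n+1,\dots,3n+1\}$, every coordinate of its argument lies in $[1,5n+1]$. We can therefore evaluate it on this grid. Lagrange interpolation gives its value at $(1,\sqrt{-1},0)$, which is $Z(c)$. Errors grow by a factor of at most $(n+1)^{O(n)}$. ∎

Fix a prime $P$ with $8N<P\le16N$. One can be found in randomized polynomial time, with negligible failure probability. Let $E=B_{(P-1)/2}$ be our set of representatives for $\mathbb Z_P^d$. By (1), $|g|\le M=2^{\sigma^{O(1)}}$ on $E$.

**Lemma 3.** *For all positive integers $n$ and $b_1$ there is a function $G:\mathbb Z_P^d\to\mathbb R$ with the following properties.*

1. *$|G|\le M$ everywhere, and $|G(t)-g(t)|\le2^{-b-1}$ for $t\in B_{2N}$.*
2. *For any $v_1,\dots,v_n\in\mathbb Z_P^d$ and any $c_i\in\mathbb C$ with $|c_i|\le1$, the sum*
$$\sum_\omega\widehat G(\omega)\prod_{i=1}^n\big(1+c_i\,e(\omega\cdot v_i/P)\big)\tag{3}$$
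*can be computed to within $2^{-b_1}$ in time $\mathrm{poly}(n,b_1,\sigma)$, using queries of integer range at most $24nN$.*

*Proof.* Put $Q=(2n+1)P$. Take $\psi$ from Lemma 1 with $a=\kappa=2N/Q$ and an error $\delta_0$ fixed below. Note that $\kappa\ge1/(24n)$. Define
$$W(t)=\prod_j\psi(t_j/Q),\qquad G(t)=g(t)W(t)\quad(t\in E).$$
Then $|G|\le M$, and $|G-g|\le d\delta_0M$ on $B_{2N}$. Also $W\le\delta_0$ on $B_{Q/2}\setminus E$.

Represent each $v_i$ in $E$. The sum (3) equals $\sum_Ic_IG(v_I)$. Let $\Lambda=P\mathbb Z^d\cap B_{(n+1)P/2}$, a set of size at most $(n+2)^d$. For each $I$, the points $v_I+\lambda$ with $\lambda\in\Lambda$ all lie in $B_{Q/2}$, and exactly one lies in $E$. Hence (3) differs from
$$\sum_{\lambda\in\Lambda}\sum_Ic_I\,g(\lambda+v_I)\,W(\lambda+v_I)\tag{4}$$
by at most $2^n(n+2)^d\delta_0\max_{B_{Q/2}}|g|$. By (1), we can make this error at most $2^{-b_1-1}$, and also obtain property 1, with $\log(1/\delta_0)=\mathrm{poly}(n,b_1,\sigma)$.

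Now expand $W(t)=\sum_lw_l\,e(l\cdot t/Q)$. There are polynomially many terms, and $|w_l|\le1$. Then (4) equals
$$\sum_{\lambda,l}w_l\,e(l\cdot\lambda/Q)\sum_I\Big(\prod_{i\in I}c_i\,e(l\cdot v_i/Q)\Big)g(\lambda+v_I).$$
Lemma 2 computes each inner sum, with $L=Q/2\le24nN$. ∎

The bound $M$ does not depend on $n$ or $b_1$. This lets us choose those two parameters last.

### C.2 High rank gives many frequencies

**Lemma 4.** *Let $G$ be as in Lemma 3, and put $\eta=2^{-b-1}P^{-d}$. The set $\Omega=\{\omega:|\widehat G(\omega)|\ge\eta\}$ has at least $\rho$ elements.*

*Proof.* The frequencies outside $\Omega$ contribute at most $2^{-b-1}$ to any value of $G$. So for $x,y\in B_N$, the entry $g(x+y)$ is within $2^{-b}$ of
$$\sum_{\omega\in\Omega}\widehat G(\omega)\,e(\omega\cdot x/P)\,e(\omega\cdot y/P).$$
This matrix has rank at most $|\Omega|$. ∎

### C.3 Preventing cancellation

**Lemma 5.** *Let $Y$ be a multilinear complex polynomial in $\ell$ variables with a coefficient of modulus at least $A>0$. Choose $q_1,\dots,q_\ell$ independently and uniformly from $\{1/J,2/J,\dots,1\}$. With probability at least $1-\ell/J$,*
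$$|Y(q)|\ge A(3J)^{-\ell}.$$

*Proof.* Substitute one variable at a time. Some coefficient of the new polynomial has the form $\alpha+\beta q$ with $\max(|\alpha|,|\beta|)\ge A$. Suppose two values of $q$ both gave $|\alpha+\beta q|<A/(3J)$. They differ by at least $1/J$, so $|\beta|<2A/3$. Then $|\alpha|<2A/3+A/(3J)\le A$, a contradiction.

Thus, except with probability $1/J$, a substitution reduces the largest coefficient by a factor of at most $3J$. A union bound over the $\ell$ substitutions finishes the proof. ∎

### C.4 The reduction

Since $2^m\le\rho\le P^d$, we have $m=O(\sigma)$. We also have $P\ge8m$ unless $m$ is bounded by a constant, in which case we solve the instance directly.

Apply sparsification with parameter $\varepsilon/2$, and test the resulting formulas one by one. Fix one of them. Split its at most $c_0m$ clauses into $h=\lceil\varepsilon m/2\rceil$ groups, possibly empty, of at most $\lceil2c_0/\varepsilon\rceil$ clauses each. Group $\gamma$ involves a set $V_\gamma$ of at most $K$ variables, where $K$ depends only on $k$ and $\varepsilon$.

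**Parameters.** Put
$$\ell=d\lceil\log P\rceil,\qquad\tau=\eta\,4^{-Kh}(24\ell)^{-\ell},\qquad\delta=\frac{\tau}{4\cdot2^\ell P^dM}.$$
Take $\psi$ from Lemma 1 with $\kappa=1/(16m)$, $a=1/4-\kappa$ and this $\delta$. Its degree is $D=\sigma^{O(1)}$. Put
$$n=h(2D+1)^K+\ell,\qquad b_1=h+\lceil\log(4/\tau)\rceil .$$
Both are $\sigma^{O(1)}$. Let $G$ and $\Omega$ be given by Lemmas 3 and 4 for these values. They are fixed before the random choices below.

**Hashing frequencies to assignments.** For $j\in[m]$, choose $w_j\in\mathbb Z_P^d$ and $a_j\in\mathbb Z_P$ uniformly and independently. Define
$$\theta_j(\omega)=\frac{w_j\cdot\omega+a_j}{P}\bmod1 .$$
The vectors $\theta(\omega)$ are uniform on $\{0,1/P,\dots,(P-1)/P\}^m$. They are pairwise independent because $P$ is prime.

A vector $\theta\in[0,1)^m$ *encodes* the assignment with bits $\lfloor2\theta_j\rfloor$. It lies in the *core* of an assignment $\alpha$ if
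$$|\theta_j-\tfrac14-\tfrac{\alpha_j}2|_{\mathbb T}\le\tfrac14-\kappa\quad\text{for all }j.$$
For fixed $\alpha$ and $\omega$, the probability that $\theta(\omega)$ lies in this core is at least
$$\Big(\frac12-2\kappa-\frac1P\Big)^m\ge2^{-m}\Big(1-\frac1{2m}\Big)^m\ge2^{-m-1}.$$
The number of $\omega\in\Omega$ that land in the core therefore has mean at least $8$. By pairwise independence, its variance is at most its mean. Chebyshev's inequality gives
$$\Pr\big[\text{some }\omega\in\Omega\text{ has }\theta(\omega)\text{ in the core of }\alpha\big]\ge7/8.\tag{5}$$

**Testing the clauses.** For each group define
$$A_\gamma(\theta)=2^{-K}\sum_{\substack{\alpha\in\{0,1\}^{V_\gamma}\\ \alpha\text{ satisfies }\gamma}}\ \prod_{j\in V_\gamma}\psi\big(\theta_j-\tfrac14-\tfrac{\alpha_j}2\big).$$
This function has three properties.

- It takes values in $[0,1]$.
- If the assignment encoded by $\theta$ violates $\gamma$, then every summand has a factor at most $\delta$. Hence $A_\gamma(\theta)\le\delta$.
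- If $\theta$ lies in the core of an assignment satisfying $\gamma$, then $A_\gamma(\theta)\ge2^{-K}(1-\delta)^K\ge4^{-K}$.

Put
$$F(\omega)=\prod_\gamma A_\gamma(\theta(\omega)),\qquad H(t)=\sum_\omega\widehat G(\omega)F(\omega)\,e(\omega\cdot t/P).$$
If the formula is unsatisfiable, then $F\le\delta$ everywhere, so $\max|H|\le P^dM\delta$. If it is satisfiable, then by (5), with probability at least $7/8$, some Fourier coefficient of $H$ has modulus at least $\eta4^{-Kh}$. In that event $\max|H|\ge\eta4^{-Kh}$.

**Detecting a large value of $H$.** Let $u_1,\dots,u_\ell$ be the standard basis vectors of $\mathbb Z_P^d$ multiplied by $2^0,\dots,2^{\lceil\log P\rceil-1}$. Their subset sums cover $\mathbb Z_P^d$. Consider
$$Y(q)=\sum_{I\subseteq[\ell]}q_I\,H(u_I)=\sum_\omega\widehat G(\omega)F(\omega)\prod_{j=1}^\ell\big(1+q_j\,e(\omega\cdot u_j/P)\big).\tag{6}$$
Every value of $H$ occurs as a coefficient of $Y$. Choose $q$ as in Lemma 5, with $J=8\ell$.

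- If the formula is unsatisfiable, then $|Y(q)|\le2^\ell P^dM\delta=\tau/4$ for all random choices.
- If it is satisfiable, then $|Y(q)|\ge\tau$ with probability at least $3/4$.

It thus suffices to compute $Y(q)$ to within $\tau/4$.

**Computing $Y(q)$.** Each $A_\gamma$ is a trigonometric polynomial with at most $(2D+1)^K$ terms. Its coefficients have modulus at most 1, because $|A_\gamma|\le1$. Substituting the hash gives
$$A_\gamma(\theta(\omega))=\sum_{i\in\mathcal T_\gamma}X_i(\omega),\qquad X_i(\omega)=c_i\,e(\omega\cdot v_i/P),$$
with disjoint index sets $\mathcal T_\gamma$, known vectors $v_i$, and known coefficients $|c_i|\le1$. By inclusion–exclusion,
$$F(\omega)=\sum_{\Gamma\subseteq[h]}(-1)^{h-|\Gamma|}\,[y^h]\prod_{\gamma\in\Gamma}\prod_{i\in\mathcal T_\gamma}\big(1+yX_i(\omega)\big).\tag{7}$$
Indeed, a product of $h$ terms survives the alternating sum exactly when it meets every group, and it then contains one term from each.

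The polynomials in $y$ have degree at most $n$. So the coefficient of $y^h$ is obtained by multiplying by $y^{-h}$ and averaging over the $(n+1)$-th roots of unity.

Substitute (7) into (6). This expresses $Y(q)$ as a linear combination of $2^h(n+1)$ sums of the form (3), padded with factors having $c_i=0$. The coefficients of the combination have total modulus $2^h$. Lemma 3 therefore gives $Y(q)$ to within $2^{h-b_1}\le\tau/4$.

The algorithm accepts if the estimate has modulus greater than $\tau/2$ for any of the sparse formulas. It never accepts an unsatisfiable input, and it accepts a satisfiable one with probability at least $3/4$. Its running time is
$$2^{\varepsilon m/2}\cdot2^h\cdot\sigma^{O(1)}=2^{\varepsilon m}\sigma^{O(1)}.$$
After undoing the rescaling, each query has $p$ fractional bits, range at most $24nT$ and size $\sigma^{O(1)}$. ∎

## D Proof of Proposition 3

**Upper bounds.** A polynomial of degree $k$ has rank at most $(k+1)^d$. The first $b$ terms of the Weierstrass series have total rank at most $2b$ and leave error at most $2^{-b}$. For step, ReLU and argmax, use the dimension $(2T2^p+1)^d$ of the matrix.

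The logistic, probit, softplus and softmax links are holomorphic near the tube $\{z:|\mathrm{Im}\,z_j|\le1\text{ for all }j\}$, and they are $O(1+\|z\|)$ on it. For probit, this follows by integrating the Gaussian density vertically from the real axis. For the others, it follows because $e^{\pm z_j}$ has positive real part on the tube.

Partition $[-T,T]^d$ into $(2T)^d$ unit cubes. For $x$ in a cube with center $x_0$, expand
$$g(x+y)=\sum_{\alpha\in\mathbb N^d}g_\alpha(x_0+y)\,(x-x_0)^\alpha .$$
Cauchy's estimate gives $|g_\alpha(x_0+y)|=O(T)$, and $\|x-x_0\|\le1/2$. Keeping the terms with all $\alpha_j<K$ therefore leaves error $O(T2^{-K})$. Each retained term has rank one on its block of rows. With $K=O(\sigma)$, the total rank is $O(T^d\sigma^d)$.

**Lower bounds.** We use the following criterion.

**Lemma 6.** *Let $L\in2^{-p}\mathbb Z$ with $0<L\le T/2$. Let $u(t)=\sum_{j=1}^ka_j\,g(t+t_j)$, where $t_j\in2^{-p}\mathbb Z^d$ and $\|t_j\|\le L$. Put $K=(2\lfloor T/(2L)\rfloor+1)^d$. Suppose that*
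$$\sum_{z\in\mathbb Z^d\setminus\{0\}}|u(Lz)|\le\frac{|u(0)|}2\qquad\text{and}\qquad2^{-b}K\sum_j|a_j|<\frac{|u(0)|}2 .$$
*Then $\rho_g(T,p,b)\ge K/k$.*

*Proof.* Consider the $K\times K$ matrix $u(Lx-Ly)$, indexed by integer vectors of norm at most $T/(2L)$. It is a linear combination of $k$ submatrices of the matrix in Definition 1, namely those with rows $Lx+t_j$ and columns $-Ly$.

Replace each submatrix by the corresponding part of an optimal approximant. The resulting matrix has rank at most $k\rho_g(T,p,b)$. By the two hypotheses it is strictly diagonally dominant, so its rank is $K$. ∎

We apply the lemma in four cases. In each, the second hypothesis holds when $b\ge C(1+p+\log T)$.

- **Distribution functions.** Let $g(t)=\Pr[X\le t]$, with the inequality taken coordinatewise. Put $u(t)=\Pr[X-t\in(-a,a]^d]$, a signed sum of $2^d$ shifts of $g$. Choose an integer $a$ with $u(0)\ge2/3$, and let $L=2a$. The boxes around the points $Lz$ are disjoint, so the off-center sum is at most $1/3$. The rank is $\Omega(T^d)$. This covers logistic and probit. It also covers softmax, which is the distribution function of $(\xi_j-\xi_0)_{j\le d}$ for independent standard Gumbel variables $\xi_j$.

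- **Softplus.** Its second derivative is the density of a logistic variable $X$. Hence
$$u(t):=g(t+a)-2g(t)+g(t-a)=\mathbb E\,(a-|X-t|)_+ .$$
With $L=2a$, the off-center sum is at most $a\Pr[|X|>a]$, while $u(0)\ge a-\mathbb E|X|$. A large constant integer $a$ gives rank $\Omega(T)$.

- **Step and argmax.** Let $L=2^{-p}$, and take the backward difference with step $L$ in every coordinate. On the grid, the result is the indicator of $0$. The rank is $\Omega((T2^p)^d)$.

- **ReLU.** Let $L=2^{-p}$. On the grid, the central second difference with step $L$ is $L$ times the indicator of $0$. The rank is $\Omega(T2^p)$. ∎

## E Proofs of the Theorems

A randomized algorithm can serve as the oracle in Proposition 2. Taking the median of $O(\sigma)$ runs per query makes all answers accurate with high probability.

**Theorem 1.** Part (a) was proved in Appendix B.

For part (b), assume $\varepsilon<1$. Let $k$ be given by SETH for $\delta=\varepsilon/2$. Apply Proposition 2 with parameter $\varepsilon/4$, and let $C$ exceed its constant by 2.

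Suppose the bound fails for some algorithm. Then there is a sequence of triples $(T,p,b)$ along which its worst-case time $t$ on the stated instances satisfies
$$t\sigma^C/\rho^{1-\varepsilon}\to0,\qquad\text{where }\rho=\rho_g(T,p,b).$$
In particular, $\rho\to\infty$. For $m=\lfloor\log\rho\rfloor-5$, supply the triple as advice. The reduction decides $k$-SAT on $m$ variables in time
$$O(2^{\varepsilon m/4}\sigma^Ct)=O(2^{\varepsilon m/4}\rho^{1-\varepsilon}).$$
For large $m$ this is at most $2^{(1-\varepsilon/2)m}$. It happens for infinitely many $m$, contradicting SETH. ∎

**Theorem 2.** Proposition 1 gives $(2)\Rightarrow(3)$, and Theorem 1(a) gives $(2)\Rightarrow(1)$. Each exponential has rank one, so statement (3) at range $2T$ gives (2) at range $T$.

For $(1)\Rightarrow(2)$, suppose the rank is not polynomially bounded. For every $j$ there is then a triple with $\rho\ge\sigma^j$. Along these triples, $m=\lfloor\log\rho\rfloor-5$ tends to infinity and $\sigma=2^{o(m)}$. With a polynomial-time oracle, Proposition 2 decides 3-SAT in time $2^{\varepsilon m+o(m)}$ for infinitely many $m$. Since $\varepsilon$ is arbitrary, this contradicts ETH.

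The final assertion follows from the same arguments, with $\sigma T$ in place of $\sigma$. ∎

**Theorem 3.** The upper bounds follow from Theorem 1(a) and Proposition 3.

For the lower bounds, suppose time $R^{1-\varepsilon}\mathrm{poly}(s)$ is possible. Given $m$, Proposition 3 provides explicit $T,p,b$ with
$$\rho_g(T,p,b)\ge2^{m+5},\qquad R=O(2^m),\qquad\sigma=O(m).$$
For step, ReLU and argmax, we may keep $T$ constant and increase only $p$. The queries of Proposition 2 have cost parameter at most $2^m\mathrm{poly}(m)$. With parameter $\varepsilon/2$, the reduction therefore decides $k$-SAT in time $2^{(1-\varepsilon/2)m}\mathrm{poly}(m)$ for every fixed $k$, on all input lengths and without advice. This contradicts randomized SETH. ∎
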